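\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TSAP}{\mathrm{TSAP}}

\begin{document}

\title{\Large\bf A Staircase Law for the Truncated Sparse Approximation Property in $l_p$, $1<p<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} We ask how many rows a matrix with $l_p$-normalized columns needs in order to have the truncated sparse approximation property, when error and noise are both measured in $l_p$, $1<p<2$. Among matrices with arbitrary magnitudes and independent random signs, we determine the answer up to logarithmic factors for every order $k$ and every truncation. It is a step function of the noise constant $D$. For untruncated $l_1$ minimization and $J<D^p<J+1$ it is $k^{1+1/(p'+\cdots+p'^J)}$, where $p'=p/(p-1)$. Every step lies polynomially below the $k^p$ rows required by the restricted isometry property in $l_p$. With the optimal $O(k\log n)$ rows we obtain $D^p=O(\log\log k)$, which is sharp for random signs. Finally, when $n$ is polynomial in $k$, matrices built from bilinear forms over finite fields beat each step by a power of $k$.

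\section{Introduction}\label{s1}

Recovering a sparse vector from few linear measurements is a basic task in imaging, coding and data stream computation. One observes $b=Ax+z$, where $A\in\R^{m\times n}$ and $\|z\|_p\le\eta$. If some indices are believed to lie in the support of $x$, one may penalize only the set $T$ of remaining indices and solve
\begin{align}\label{min}
\min_y\ \|y_T\|_q^q\quad\text{subject to}\quad\|b-Ay\|_p\le\eta,
\end{align}
where $0<q\le1$. The noiseless case with $q=1$ is the truncated basis pursuit of Wang and Yin \cite{WY}.

Extending work of Sun \cite{S}, Chen and Li \cite{CL} studied (\ref{min}) through the truncated $(l_r,l_q)-l_p$ sparse approximation property of order $k$. It requires
\begin{align}\label{sap}
\|x_K\|_r^q\le D\|Ax\|_p^q+\beta k^{q/r-1}\sigma_k(x_T)_q^q
\end{align}
for all $x$ and all $T$ with $|T^c|=s$. Here $K$ indexes the $k$ largest entries of $x_T$, and $\sigma_k(\cdot)_q$ is the error of best $k$-term approximation in $l_q$. The constant $D$ governs the amplification of noise. The case $r=p$ stands out, since there the property, with some constants, is also necessary for stable recovery \cite[Theorem 2.7]{CL}. Chen and Li also deduce from (\ref{sap}) the lower half of a restricted isometry inequality \cite[Theorem 3.3]{CL}, but not the upper half. This suggests that the property may cost much less than a restricted isometry.

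To give $D$ a meaning we must fix the scale of $A$. We call $A$ \emph{normalized} if its columns have $l_p$-norm at most one. For $p\le2$ this says exactly that $\|Ax\|_p^p\le\|x\|_p^p$ holds on average over the signs of $x$.

\begin{question}\label{q1}
Let $r=p\in(1,2)$. How many rows does a normalized matrix need in order to satisfy (\ref{sap}) with a given constant $D$?
\end{question}

At both endpoints, $O(k\log n)$ rows give a bounded $D$ when $s=0$. One uses Gaussian matrices for $p=2$ and expanders for $p=1$ \cite{BGIKS,FR}. In between, dense random matrices still allow robust recovery \cite{DLR}, but with a large $D$. For instance, if all entries are $\pm m^{-1/p}$, a random sign vector on $k$ coordinates shows that $D^{p/q}\ge k^{1-p/2}$.

The closest earlier work is that of Allen-Zhu, Gelashvili and Razenshteyn \cite{AGR}. They proved that for large $n$ the two-sided estimate $\|Ax\|_p\asymp\|x\|_p$ on $k$-sparse vectors costs $k^p$ rows, up to logarithms. This is the best bound we know of for Question \ref{q1} with bounded $D$ and large $n$. Their lower bound uses the upper inequality for every sparse vector, so it does not apply here. The regime $m\asymp n$ is treated in \cite{GMM}.

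Put $N=k+s$ and $p'=p/(p-1)$. For an integer $J\ge1$, let
\begin{align}\label{mJ}
\rho_J=\frac1{p'+p'^2+\cdots+p'^J},\qquad m_J=N\Big[N\Big(\frac kN\Big)^{p'^J}\Big]^{\rho_J}.
\end{align}
We show that $\max\{N,m_J\}$ rows suffice, up to logarithms, as soon as $D^{p/q}>J$. If $D^{p/q}<J+1$ and $n\ge N^2$, this many rows are also necessary for matrices with independent random signs, whatever their magnitudes. For example, let $p=3/2$, $q=1$ and $s=0$. The exponent of $k$ is then $4/3$ for $1<D^p<2$, it is $13/12$ for $2<D^p<3$, and it is $40/39$ for $3<D^p<4$. The restricted isometry property needs $3/2$.

Random signs are usually optimal in compressed sensing, which leads to a second question.

\begin{question}\label{q2}
Can a structured matrix do polynomially better than all matrices with random signs?
\end{question}

It can, on every step, when $s=0$ and $n$ is polynomial in $k$. Thus the hypothesis of our lower bound cannot be removed. We do not determine the best exponent over all matrices.

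Several ingredients have precedents. Our basic blocks are CountSketch matrices \cite{CCF}, and assigning each row to the largest coordinate that meets it is the expander argument of \cite{BGIKS}. Sparse blocks of different degrees are stacked in \cite{GLR,WW}, and \cite{WW} also proves lower bounds by sorting entries into scales. Our test vectors resemble the tree vectors of \cite{GMM}. Related obstructions to lower $l_2$ estimates for sparse matrices appear in \cite{BBG,HRT}.

Section \ref{s2} constructs the random matrices. Section \ref{s3} proves the matching lower bound and then gives the algebraic construction. Section \ref{s4} lists what remains open.

\section{Truncated Sparse Approximation Property with Few Measurements}\label{s2}

Throughout, $1<p<2$, $0<q\le1$, $0<\beta<1$, $k\ge1$ and $n\ge2N$. Note that $p'>2$. We write $x^*$ for the nonincreasing rearrangement of $(|x_i|)$, and $x_{[k]}$ for a best $k$-term approximation of $x$. The symbol $C_p$ denotes constants that depend only on $p$.

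\subsection{Definitions and Main Results}

The worst set $T^c$ in (\ref{sap}) consists of the entries of ranks $k+1,\ldots,N$. So for $r=p$ the property takes the following form.

\begin{definition}
A matrix $A$ has $\TSAP(k,s,D,\beta)$ if
\begin{align}\label{tsap}
\|x_{[k]}\|_p^q\le D\|Ax\|_p^q+\beta k^{q/p-1}\sigma_N(x)_q^q\qquad\text{for all }x\in\R^n.
\end{align}
A random matrix has \emph{random signs} if, conditionally on the moduli of all its entries, the signs of its nonzero entries are independent and uniform.
\end{definition}

This class contains all matrices with independent symmetric entries, such as Gaussian and $p$-stable matrices. It also contains sparse sign matrices, and it is closed under normalization of the columns.

\begin{theorem}\label{linear}
There is a normalized matrix with random signs and $m\le CN\log n$ rows which, with probability at least $1-1/n$, has $\TSAP(k,s,D,\beta)$ with
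$$
D^{p/q}\le C_p\log\log(16N).
$$
Here $C$ depends only on $p,q,\beta$.
\end{theorem}

For $s=0$ and $n\ge k^2$, this number of rows is optimal even for noiseless recovery \cite{FPRU}.

\begin{theorem}\label{upper}
Let $J\ge1$ be an integer and let $D^{p/q}>J$. There is a normalized matrix with random signs and
$$
m\le C\max\{N,m_J\}\log^2n
$$
rows which has $\TSAP(k,s,D,\beta)$ with probability at least $1-1/n$. Here $C$ depends only on $p,q,\beta,D,J$.
\end{theorem}

Put $\mathcal R(x)=N^{-1/p'}\sigma_{2N}(x)_1$. Stechkin's inequality $\sigma_N(y)_1\le N^{1-1/q}\|y\|_q$, applied to $y=x-x_{[N]}$, gives $\mathcal R(x)\le k^{1/p-1/q}\sigma_N(x)_q$. Since $q\le1$, inequality (\ref{tsap}) therefore follows from
\begin{align}\label{goal}
\|x_{[k]}\|_p\le D^{1/q}\|Ax\|_p+\beta^{1/q}\mathcal R(x).
\end{align}

\subsection{Auxiliary Lemmas}

Our matrices are stacks of blocks, each responsible for one range of ranks in $x^*$. We describe the blocks in the generality needed in Section \ref{s3}.

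An \emph{atom} is a random vector $h$ with finitely many values and $\|h\|_p=1$. The associated \emph{block} with $L$ segments is the matrix $G$ whose $j$th column is
$$
L^{-1/p}(\xi_{j1}h_{j1},\ldots,\xi_{jL}h_{jL}),\qquad 1\le j\le n.
$$
Here the $h_{j\ell}$ are copies of $h$, the $\xi_{j\ell}$ are uniform signs, and all are independent.

\begin{definition}\label{rule}
A \emph{rule with parameters $(\nu,\gamma)$} assigns to each finite sequence $h_1,\ldots,h_i$ of values of the atom a vector $f_i=f(h_1,\ldots,h_i)$, subject to three conditions.
\begin{itemize}
\item[(1)] $\langle f_i,h_l\rangle=0$ for $l<i$.
\item[(2)] $0\le\langle f_i,h_i\rangle\le1$, and the mean of this quantity over a random $h_i$ is at least $1-i/\nu$.
\item[(3)] For fixed $h_1,\ldots,h_u$, the function $Y(h)=\sum_{i\le u}|\langle f_i,h\rangle|$ satisfies $\E\min\{Y(h),\gamma\}\le\gamma u/\nu$.
\end{itemize}
A block is \emph{admissible} for the rule if $Y(h)\le\gamma$ whenever $h_1,\ldots,h_u,h$ are the atoms of distinct columns in one segment.
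\end{definition}

Suppose that $h=d^{-1/p}\one_E$, where $E$ is a random set of size $d$ containing each coordinate with probability at most $1/\nu$. The \emph{standard rule} is
$$
f_i=d^{-1/p'}\one_{E_i\setminus(E_1\cup\cdots\cup E_{i-1})}.
$$
Here $Y(h)=|E\cap(E_1\cup\cdots\cup E_u)|/d$ is at most $1$ and has mean at most $u/\nu$. Hence this rule has parameters $(\nu,1)$, and every block is admissible for it. If $h$ is a uniformly chosen basis vector of $\R^\nu$, we call $G$ a \emph{simple $(\nu,L)$ block}. It has $\nu L$ rows and random signs.

Given $x$, choose an ordering $j_1,\ldots,j_n$ and signs $\omega_i$ with $x_{j_i}=\omega_ix_i^*$. Set
\begin{align}\label{Fi}
f_{i\ell}=f(h_{j_1\ell},\ldots,h_{j_i\ell}),\qquad e_{i\ell}=\omega_i\xi_{j_i\ell},\qquad F_i=L^{-1/p'}(e_{i\ell}f_{i\ell})_{\ell\le L}.
\end{align}
For the standard rule, the $F_i$ have disjoint supports and $\|F_i\|_{p'}\le1$.

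A \emph{weight} is a sequence $g_1\ge\cdots\ge g_n\ge g_{n+1}=0$ with $\|g\|_{p'}\le1$. For $I\subset\{1,\ldots,n\}$ we put
$$
g^I=\sum_{u\in I}(g_u-g_{u+1})\one_{\{1,\ldots,u\}}.
$$
Finally, let $\lambda=5\log(2n)$.

\begin{lemma}\label{band}
Let $G$ be a block with $L$ segments, and fix a rule with parameters $(\nu,\gamma)$. Let $I\subset[V,U]\cap\{1,\ldots,n\}$, where $V>0$. Outside an event of probability at most $n^{-3}$, if $G$ is admissible, then every $x$ and every weight $g$ satisfy
\begin{align}\label{bandineq}
\Big\langle\sum_ig^I_iF_i,Gx\Big\rangle\ge(1-\theta)\langle g^I,x^*\rangle-\zeta\|x\|_1,
\end{align}
where
\begin{align}\label{thetazeta}
\theta=\frac{2U}{\nu}+\frac{\lambda}{L},\qquad
\zeta=\gamma\Big(\frac{\lambda}{LV^{1/p'}}+C_pU^{1/p-1/2}\sqrt{\frac{\lambda}{\nu L}}\Big).
\end{align}
\end{lemma}

\begin{proof}
\textbf{Step 1}. Expand the inner product.

Condition (1) of Definition \ref{rule} gives
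\begin{align}\label{expand}
\langle F_1+\cdots+F_u,Gx\rangle=\sum_{l\le u}x_l^*(1-P_l)+\sum_{l\le n}x_l^*Z_{l,u},
\end{align}
where
\begin{align*}
P_l&=\frac1L\sum_{\ell}\big(1-\langle f_{l\ell},h_{j_l\ell}\rangle\big),\\
Z_{l,u}&=\frac1L\sum_\ell e_{l\ell}\sum_{i\le\min\{u,l-1\}}e_{i\ell}\langle f_{i\ell},h_{j_l\ell}\rangle.
\end{align*}
These quantities depend on $x$ only through $j_1,\ldots,j_l$ and $\omega_1,\ldots,\omega_l$.

\textbf{Step 2}. Bound the partial sums.

Fix distinct $j_1,\ldots,j_w$ and signs $\omega_1,\ldots,\omega_w$. Reveal the pairs $(h_{j_l\ell},\xi_{j_l\ell})$ in lexicographic order of $(l,\ell)$.

If $w\le U$, then $L\sum_{l\le w}P_l$ is a sum of $wL$ variables in $[0,1]$ with conditional means at most $U/\nu$. Its exponential thus has mean at most $\exp(2wLU/\nu)$. By Markov's inequality,
\begin{align}\label{Psum}
\sum_{l\le w}P_l\le\theta w
\end{align}
fails with probability at most $e^{-w\lambda}$.

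Next, clip each of the $wL$ summands of $L\sum_{l\le w}Z_{l,u}$ to $[-\gamma,\gamma]$. This changes nothing if $G$ is admissible. A clipped summand $X$ is conditionally symmetric, because of the fresh sign $e_{l\ell}$. By condition (3), its conditional variance is at most $\gamma^2u/\nu$. For $0<a\le1/\gamma$ we therefore have, conditionally on the past,
$$
\E e^{-aX}=\E\cosh(aX)\le\exp(a^2\gamma^2u/\nu).
$$
So the clipped sum is at least $-w(\lambda/a+aL\gamma^2u/\nu)$, except with probability $e^{-w\lambda}$. Take $a=\gamma^{-1}\min\{1,\sqrt{\lambda\nu/(Lu)}\}$. For admissible $G$ this gives
\begin{align}\label{Zsum}
\sum_{l\le w}Z_{l,u}\ge-\gamma_uw,\qquad\gamma_u=\gamma\Big(\frac\lambda L+2\sqrt{\frac{u\lambda}{\nu L}}\Big).
\end{align}
For each $w$ there are at most $(2n)^w$ signed sequences, with at most $n+1$ inequalities for each. The total failure probability is at most $\sum_{w\ge1}(2n)^{w+1}e^{-w\lambda}\le n^{-3}$.

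\textbf{Step 3}. Sum over $u\in I$.

Since $x^*$ is nonnegative and nonincreasing, summation by parts in (\ref{expand}), with (\ref{Psum}) and (\ref{Zsum}), yields
$$
\langle F_1+\cdots+F_u,Gx\rangle\ge(1-\theta)\sum_{l\le u}x_l^*-\gamma_u\|x\|_1\qquad(u\in I).
$$
Multiply by $c_u=g_u-g_{u+1}\ge0$ and add. Since $g_u\le u^{-1/p'}$, we have $\sum_{u\in I}c_u\le V^{-1/p'}$. By H\"older's inequality and $p<2$,
$$
\sum_{u\in I}c_u\sqrt u\le\sum_{i\le\min\{U,n\}}g_i\,i^{-1/2}\le C_pU^{1/p-1/2}.
$$
This proves (\ref{bandineq}).
\end{proof}

\begin{lemma}\label{stack}
Let $I_1,\ldots,I_J$ partition $\{1,\ldots,k'\}$. Suppose that the block $G_j$ satisfies (\ref{bandineq}) for $I_j$ and the standard rule, with constants $\theta_j\le\theta$ and $\zeta_j$. Let $A$ be the vertical stack of the matrices $J^{-1/p}G_j$. Then $A$ is normalized, and
$$
(1-\theta)\|x_{[k']}\|_p\le J^{1/p}\|Ax\|_p+\Big(\sum_j\zeta_j\Big)\|x\|_1\qquad\text{for all }x.
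$$
Blocks with $I_j=\emptyset$ may be omitted.
\end{lemma}

\begin{proof}
For $x\ne0$, take $g_i=(x_i^*/\|x_{[k']}\|_p)^{p-1}$ for $i\le k'$, and $g_i=0$ otherwise. Then $g$ is a weight, $\langle g,x^*\rangle=\|x_{[k']}\|_p$ and $g=\sum_jg^{I_j}$. The summands are nonnegative, so $\sum_j\|g^{I_j}\|_{p'}^{p'}\le1$. In block $j$, disjointness of the supports gives
\begin{align}\label{dualnorm}
\Big\|\sum_ig_i^{I_j}F_i\Big\|_{p'}\le\|g^{I_j}\|_{p'}.
\end{align}
By H\"older's inequality, the left sides of (\ref{bandineq}) add up to at most $(\sum_j\|G_jx\|_p^p)^{1/p}=J^{1/p}\|Ax\|_p$.
\end{proof}

\subsection{Proofs of the Main Results}

In both proofs we cover $\{1,\ldots,k'\}$ by intervals $[V_j,U_j]$. We assign each integer to one interval containing it, and discard the intervals that receive none. Thus every remaining $U_j$ is at least $1$, and Lemma \ref{band} holds for all blocks of a stack with probability at least $1-n^{-2}$.

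\begin{proof}[Proof of Theorem \ref{linear}]
Fix $a\in(2/p',1)$ depending only on $p$, and let $\varepsilon\in(0,1)$ be small. Put $\tau_0=1$ and $\tau_{j+1}=2\tau_j^2$. The intervals
$$
[V_j,U_j]=[2N/\tau_{j+1},\,2N/\tau_j]
$$
cover $\{1,\ldots,2N\}$, and only $J_0=O(\log\log(16N))$ of them are needed. For the $j$th one use a simple block with
$$
\nu_j=\lceil U_j/\varepsilon\rceil,\qquad L_j=\lceil\lambda\tau_j^a/\varepsilon\rceil.
$$
The number of rows is at most $8\varepsilon^{-2}N\lambda\sum_j\tau_j^{a-1}\le C_p\varepsilon^{-2}N\lambda$. By (\ref{thetazeta}), we have $\theta_j\le3\varepsilon$ and
$$
\zeta_j\le C_p\varepsilon N^{-1/p'}\big(\tau_j^{2/p'-a}+\tau_j^{1/p'-a/2}\big).
$$
Both exponents are negative, so $\sum_j\zeta_j\le C_p\varepsilon N^{-1/p'}$. Moreover,
\begin{align}\label{l1}
N^{-1/p'}\|x\|_1\le2\|x_{[2N]}\|_p+\mathcal R(x).
\end{align}
Let $A_0$ be the stack given by Lemma \ref{stack}. For small $\varepsilon$ the first term of (\ref{l1}) can be absorbed on the left, and we obtain
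\begin{align}\label{A0}
\|x_{[2N]}\|_p\le2J_0^{1/p}\|A_0x\|_p+C_p\varepsilon\mathcal R(x).
\end{align}
This implies (\ref{goal}) once $C_p\varepsilon\le\beta^{1/q}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
\textbf{Step 1}. Cover the $k$ largest entries by $J$ blocks.

Let $W=\max\{1,m_J/N\}$, and define
\begin{align}\label{tau}
\tau_0=N/k,\qquad\tau_j=(W\tau_{j-1})^{p'}.
\end{align}
Then $\tau_J=W^{1/\rho_J}(N/k)^{p'^J}\ge N$ by (\ref{mJ}). Hence the intervals $[V_j,U_j]=[N/\tau_j,N/\tau_{j-1}]$, $1\le j\le J$, cover $\{1,\ldots,k\}$. Use simple blocks with
$$
\nu_j=\lceil U_j/\varepsilon\rceil,\qquad L_j=\lceil\lambda W\tau_{j-1}/\varepsilon\rceil.
$$
Each has between $\varepsilon^{-2}\lambda WN$ and $4\varepsilon^{-2}\lambda WN$ rows. By (\ref{thetazeta}), $\theta_j\le3\varepsilon$ and $\zeta_j\le C_p\varepsilon N^{-1/p'}$. Their stack $A_1$ satisfies
\begin{align}\label{A1}
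(1-3\varepsilon)\|x_{[k]}\|_p\le J^{1/p}\|A_1x\|_p+C_pJ\varepsilon N^{-1/p'}\|x\|_1.
\end{align}

\textbf{Step 2}. Control the truncated entries.

Take $A_0$ from the previous proof, with the coefficient of $\mathcal R(x)$ in (\ref{A0}) at most $1/2$. By (\ref{l1}),
$$
N^{-1/p'}\|x\|_1\le4J_0^{1/p}\|A_0x\|_p+2\mathcal R(x).
$$
For $0<w<1$, let $A$ be the stack of $(1-w)A_1$ and $wA_0$, chosen independently. It is normalized and has random signs. From (\ref{A1}) we get
$$
(1-3\varepsilon)\|x_{[k]}\|_p\le\Big(\frac{J^{1/p}}{1-w}+\frac{C_pJ\varepsilon J_0^{1/p}}{w}\Big)\|Ax\|_p+C_pJ\varepsilon\mathcal R(x).
$$
Choose $w$ with $J^{1/p}/(1-w)<D^{1/q}$. Then choose $\varepsilon=\varepsilon_0/J_0$, with $\varepsilon_0$ small in terms of $p,q,\beta,D,J$. This gives (\ref{goal}). The number of rows is at most $CJ_0^2WN\lambda\le CWN\log^2n$.
\end{proof}

\section{Random Signs and Algebraic Structure}\label{s3}

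We first show that Theorems \ref{linear} and \ref{upper} are sharp for random signs. We then answer Question \ref{q2}.

\subsection{Random signs force the staircase}

No matrix with $m<N$ satisfies (\ref{tsap}), since it has a nonzero $N$-sparse null vector. The next theorem accounts for the term $m_J$.

\begin{theorem}\label{lower}
Let $n\ge N^2$, and let $A\in\R^{m\times n}$ be any normalized matrix with random signs. Suppose that $D^{p/q}<J+1$, and put $\delta=D^{-1/q}-(J+1)^{-1/p}>0$. Then
$$
\mathbb P\big(A\text{ has }\TSAP(k,s,D,\beta)\big)\le\frac4{\delta^p}\Big(\frac m{m_J}\Big)^{(2-p)/4}.
$$
\end{theorem}

\begin{proof}
We may assume $m\ge N$. We may also assume $D\ge1$, since otherwise (\ref{tsap}) fails for a basis vector. Then $\delta\le1$, and the claim is trivial unless $\alpha:=\sqrt{m/m_J}\le1/2$. We condition on the moduli $|a_{il}|$. For independent uniform signs $\omega_l$ we shall use
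\begin{align}\label{type}
\E\Big|\sum_lc_l\omega_l\Big|^p\le\Big(\sum_lc_l^2\Big)^{p/2}\le\sum_l|c_l|^p.
\end{align}

\textbf{Step 1}. Reserve columns for each row.

For $i=1,\ldots,m$ in turn, reserve for row $i$ the $\lfloor N^{1/p}\rfloor$ columns with the largest $|a_{il}|$ among those still unreserved. Since $m_J\le N^{1+1/p'}$, this uses at most $N^2/4\le n/4$ columns. Fix $k$ of the remaining ones and call them free. In row $i$, every column reserved for $i$ has an entry at least as large in modulus as that of every free column.

\textbf{Step 2}. Find a range of magnitudes with little mass.

Define $\tau_j$ by (\ref{tau}) with $W=m_J/N\ge4$. The sequence is increasing and $\tau_J=N$. Put $d_j=\alpha\tau_j^{1/p'}$. The $J+1$ ranges
\begin{align}\label{window}
1/d_{j+1}<|a_{il}|^p\le1/d_j,\qquad0\le j\le J,
\end{align}
are disjoint. So for some $j$, the entries of the free columns in range $j$ have $\sum|a_{il}|^p\le k/(J+1)$. Fix this $j$. Call an entry heavy, middle or light according as it lies above, in or below the range (\ref{window}).

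Let $u=\lfloor N/\tau_j\rfloor\in[1,k]$ and $v=\lfloor\tau_j^{1/p}\rfloor\in[1,N^{1/p}]$. Since $d_{j+1}=\alpha W\tau_j$ and $m=\alpha^2WN$, we have
\begin{align}\label{three}
ud_jv\le\alpha N,\qquad d_jv^{1-p}\le2\alpha,\qquad\frac m{ud_{j+1}}\le2\alpha.
\end{align}
Choose a set $S$ of $u$ free columns whose middle entries have $\sum|a_{il}|^p\le u/(J+1)$.

\textbf{Step 3}. Cancel the heavy entries.

Let $x_l=\omega_l$ for $l\in S$, where the $\omega_l$ are uniform signs independent of each other and of $A$. Let $n_i$ be the number of heavy entries of row $i$ in the columns $S$. Then $\sum_in_i\le ud_j$. For each row with $n_i>0$, fix a set $\Omega_i$ of $v$ columns reserved for it, and put
$$
x_l=-\frac1{va_{il}}\sum_{l'\in S:\ a_{il'}\text{ heavy}}a_{il'}\omega_{l'}\qquad(l\in\Omega_i).
$$
For the other rows let $\Omega_i=\emptyset$, and set all remaining entries of $x$ to zero. By Step 1 and (\ref{type}), $\E|x_l|^p\le n_iv^{-p}$ for $l\in\Omega_i$. Hence
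\begin{align}\label{helpers}
\sum_{l\notin S}\E|x_l|^p\le ud_jv^{1-p}\le2\alpha u.
\end{align}
The vector $x$ is $N$-sparse. This is clear if there is no heavy entry. Otherwise $d_j>1$, so $\tau_j>2$ and $u\le N/2$, while the sets $\Omega_i$ contain at most $\alpha N\le N/2$ indices.

\textbf{Step 4}. Estimate $Ax$.

The heavy entries cancel, so $Ax=y+e$ with
\begin{align*}
y_i&=\sum_{l\in S:\ a_{il}\text{ middle}}a_{il}\omega_l,\\
e_i&=\sum_{l\in S:\ a_{il}\text{ light}}a_{il}\omega_l+\sum_{i'\ne i}\sum_{l\in\Omega_{i'}}a_{il}x_l.
\end{align*}
For every realization of $A$, (\ref{type}) gives $\E_\omega\|y\|_p^p\le u/(J+1)$.

The coefficients $x_l$ that occur in $e_i$ do not depend on the signs in row $i$. Averaging over those signs first, we get
$$
\E|e_i|^p\le\Big(\sum_{l\in S:\ a_{il}\text{ light}}a_{il}^2\Big)^{p/2}+\sum_{l\notin S}|a_{il}|^p\,\E|x_l|^p.
$$
The squares of the light entries in the columns $S$ add up to at most $ud_{j+1}^{1-2/p}$. Summing over $i$ and using H\"older's inequality, (\ref{three}) and (\ref{helpers}), we find
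\begin{align}\label{error}
\E\|e\|_p^p\le u\Big(\frac m{ud_{j+1}}\Big)^{1-p/2}+2\alpha u\le4\alpha^{1-p/2}u.
\end{align}

Suppose now that $A$ satisfies (\ref{tsap}). Since $\sigma_N(x)_q=0$ and $\|x_{[k]}\|_p\ge u^{1/p}$, we have $\|Ax\|_p\ge D^{-1/q}u^{1/p}$ for every $\omega$. Minkowski's inequality then gives $\E_\omega\|e\|_p^p\ge\delta^pu$. By (\ref{error}) and Markov's inequality, this has probability at most $4\delta^{-p}\alpha^{1-p/2}$.
\end{proof}

\begin{remark}\label{loglog}
The double logarithm in Theorem \ref{linear} is necessary for random signs. Let $s=0$, $n\ge k^2$ and $m\le k(\log k)^{O(1)}$, and suppose that
$$
D^{p/q}\le(1-2\varepsilon)\frac{\log\log k}{\log p'}
$$
for a fixed $\varepsilon\in(0,1/2)$. Take $J=\lfloor(1-\varepsilon)\log\log k/\log p'\rfloor$. Since $\rho_J\ge p'^{-J}/p$, we have $m_J\ge k\exp((\log k)^\varepsilon/p)$, whereas $\delta^{-p}=O(\log\log k)$. So the probability in Theorem \ref{lower} tends to zero.
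\end{remark}

\subsection{Bilinear forms break the staircase}

The preceding proof works because columns that agree in one row are uncorrelated in the other rows. We now correlate them deliberately.

\begin{theorem}\label{algebraic}
Let $J\ge1$ be an integer, $B\ge2$ and $D^{p/q}>J$. There is $c=c(p,J,B)>0$ such that, for all sufficiently large $k$ and all $2k\le n\le k^B$, some normalized matrix with at most $k^{1+\rho_J-c}$ rows has $\TSAP(k,0,D,\beta)$.
\end{theorem}

If also $D^{p/q}<J+1$ and $n\ge k^2$, then by Theorem \ref{lower} every normalized matrix of this size with random signs fails with probability tending to one.

The proof needs atoms with $2d$ nonzero entries whose dual vectors interfere by much less than $1/d$, even when the supports meet. Fix an integer $\kappa\ge4$ with $\kappa+1\le(\kappa-2)p'/2$, which is possible because $p'>2$.

\begin{lemma}\label{forms}
Let $\mu\ge1$ be an integer, $M=\kappa\mu$, and let $Q$ be a prime that is large in terms of $M$. Put $d=Q^{M-\mu-1}$ and $\Gamma=\{1,\ldots,2d\}\times\F_Q^M$. To each $\phi\in\F_Q^{M\times M}$ one can attach a set $E_\phi\subset\Gamma$ of size $2d$ and a vector $f_\phi\in\R^\Gamma$, determined by $E_\phi$, such that the following hold with $h_\phi=(2d)^{-1/p}\one_{E_\phi}$.
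\begin{itemize}
\item[(1)] Each point of $\Gamma$ lies in $E_\phi$ for a fraction $Q^{-M}$ of all $\phi$.
\item[(2)] $\langle f_\phi,h_\phi\rangle=1$ and $\|f_\phi-(2d)^{-1/p'}\one_{E_\phi}\|_{p'}\le Q^{-1/p'}$.
\item[(3)] If $\operatorname{rank}(\phi'-\phi)\ge M-\mu$, then $|\langle f_\phi,h_{\phi'}\rangle|\le1/(dQ^{1/3})$.
\end{itemize}
\end{lemma}

\begin{proof}
Define $\chi:\F_Q\to\R$ by $\chi(0)=1$ and $\chi=-1/(Q-1)$ elsewhere. It has mean $0$ and variance $1/(Q-1)$. For $\Psi\in\F_Q^{M\times M}$ and $y,z\in\F_Q^M$, let
$$
H_\Psi(y,z)=\chi(y^\top\Psi z)-\one[\Psi^\top y=0]-\one[\Psi z=0]+Q^{-\operatorname{rank}\Psi}.
$$
This is the second-order term in Hoeffding's decomposition \cite{H} of $\chi(y^\top\Psi z)$. It has mean zero in each variable when the other is fixed. It is bounded by $4$, and for fixed $z$ its variance in $y$ is at most $4/(Q-1)$.

Choose $y_1,\ldots,y_d,z_1,\ldots,z_d\in\F_Q^M$ independently and uniformly, and note that $d\ge Q^2$. Let $\Lambda=C\sqrt{d\log Q/Q}$, where $C$ is large in terms of $M$. Bernstein's inequality and a union bound show that, with probability tending to one as $Q\to\infty$,
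\begin{align}\label{bern}
\Big|\sum_a\chi(\psi\cdot y_a)\Big|\le\Lambda,\quad\Big|\sum_b\chi(\psi\cdot z_b)\Big|\le\Lambda,\quad\Big|\sum_aH_\Psi(y_a,z)\Big|\le\Lambda
\end{align}
for all $\psi\ne0$, all $\Psi$ and all $z$. Given points $y_a$ satisfying the last bound, the sums $\sum_aH_\Psi(y_a,z_b)$, $b\le d$, are independent, centered and bounded by $\Lambda$. Hoeffding's inequality and another union bound give, again with probability tending to one,
\begin{align}\label{ustat}
\Big|\sum_{a,b}H_\Psi(y_a,z_b)\Big|\le C'dQ^{-1/2}\log Q\qquad\text{for all }\Psi,
\end{align}
where $C'$ depends only on $M$. Some chosen point is zero with probability at most $2dQ^{-M}\to0$. So we can fix nonzero points satisfying (\ref{bern}) and (\ref{ustat}).

Let $E_\phi=\{(a,\phi^\top y_a):a\le d\}\cup\{(d+b,\phi z_b):b\le d\}$. Then (1) holds because the points are nonzero. Define $w_\phi\in\R^\Gamma$ by
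\begin{align*}
w_\phi(a,\psi)&=\frac1d\sum_b\chi\big((\psi-\phi^\top y_a)\cdot z_b\big),\\
w_\phi(d+b,\psi)&=\frac1d\sum_a\chi\big(y_a\cdot(\psi-\phi z_b)\big),
\end{align*}
and set $f_\phi=(2d)^{-1/p'}(2\cdot\one_{E_\phi}-w_\phi)$. We have $w_\phi=1$ on $E_\phi$, and $|w_\phi|\le\Lambda/d\le d^{-1/2}$ elsewhere. Thus $\langle f_\phi,h_\phi\rangle=1$, and the $p'$th power of the norm in (2) is at most $Q^Md^{-p'/2}$. This is at most $1/Q$, because
$$
(M-\mu-1)p'/2\ge(\kappa-2)\mu p'/2\ge M+1.
$$

Finally, with $\Psi=\phi'-\phi$,
\begin{align*}
\langle f_\phi,h_{\phi'}\rangle
&=\frac1d\sum_a\one[\Psi^\top y_a=0]+\frac1d\sum_b\one[\Psi z_b=0]-\frac1{d^2}\sum_{a,b}\chi(y_a^\top\Psi z_b)\\
&=Q^{-\operatorname{rank}\Psi}-\frac1{d^2}\sum_{a,b}H_\Psi(y_a,z_b).
\end{align*}
If $\operatorname{rank}\Psi\ge M-\mu$, the first term is at most $1/(dQ)$. Hence (3) follows from (\ref{ustat}).
\end{proof}

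\begin{proof}[Proof of Theorem \ref{algebraic}]
We follow the proof of Theorem \ref{upper}, with $N=k$ and the same $\varepsilon$, but with a smaller $W$ and a new last block. Write $\rho=\rho_J\le1/p'$.

\textbf{Step 1}. Choose the parameters.

Fix an integer $\mu$ with $\rho\mu/(4\kappa)\ge2B+2$, and let $M=\kappa\mu$. Choose a prime $Q$ between $\frac12k^{\rho/(4M)}$ and $k^{\rho/(4M)}$, and take $d$ from Lemma \ref{forms}. Put
$$
c_1=\frac{\rho}{13M},\qquad c=\frac{p'\rho c_1}2,\qquad W=k^{\rho-2c}.
$$
Define $\tau_j$ by (\ref{tau}) with this $W$. Then $W\tau_{J-1}=\tau_J^{1/p'}=k^{1/p'-c_1}$. Use the first $J-1$ simple blocks as before. It remains to cover the ranks in $[1,U]$, where $U=k/\tau_{J-1}\ge\sqrt k$. For large $k$,
\begin{align}\label{small}
k^{c_1}\le Q^{1/3},\qquad Q^{2M}\le k^{\rho/2}\le\min\{W,U^{1/p'}\}.
\end{align}

\textbf{Step 2}. Build the last block.

Let
$$
\nu_0=\Big\lceil\frac U{\varepsilon Q^M}\Big\rceil,\qquad L=\Big\lceil\frac{\lambda W\tau_{J-1}}{\varepsilon d}\Big\rceil.
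$$
A segment consists of $\nu_0$ copies of $\R^\Gamma$, called buckets. The atom is $h_\phi$, with $\phi$ uniform, placed in an independent uniform bucket. The resulting block $G_J$ has $2dQ^M\nu_0L\le8\varepsilon^{-2}\lambda Wk$ rows.

We use two rules on this block. By Lemma \ref{forms}(1), the standard rule has parameters $(\nu_0Q^M,1)$. The second rule assigns to an atom $h_\phi$ the vector $f_\phi$ in its bucket if no earlier atom occupies that bucket, and assigns zero otherwise. It has parameters $(\nu_0,\gamma)$ with $\gamma=1/(dQ^{1/3})$, because a new atom meets one of $u$ given buckets with probability at most $u/\nu_0$.

For the second rule, $Y(h)$ has at most one nonzero term. By Lemma \ref{forms}(3), the block is admissible if, in every segment, the matrices $\phi$ of any two columns differ by a matrix of rank at least $M-\mu$. The space $\F_Q^M$ has at most $4Q^{\mu(M-\mu)}$ subspaces of dimension $\mu$, and a uniform matrix annihilates a given one with probability $Q^{-\mu M}$. So admissibility fails with probability at most $4Ln^2Q^{-\mu^2}$. Since $L\le k$ for large $k$, this tends to zero by the choice of $\mu$.

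\textbf{Step 3}. Apply Lemma \ref{band} twice.

Split the remaining ranks into $I'\subset[1,U/Q^M]$ and $I''\subset[U/Q^M,U]$. Use the second rule on $I'$ and the standard rule on $I''$. By (\ref{small}),
$$
\nu_0L\ge\varepsilon^{-2}\lambda k,\qquad\frac\lambda L\le\varepsilon\min\{1,\,dQ^{1/3}k^{-1/p'}\}.
$$
In both cases, therefore, $\theta\le3\varepsilon$ and the second term of $\zeta$ is at most $C_p\varepsilon k^{-1/p'}$. For $I'$, the first term of $\zeta$ is $\gamma\lambda/L\le\varepsilon k^{-1/p'}$. For $I''$, it is
$$
\frac\lambda L\Big(\frac{Q^M}U\Big)^{1/p'}\le\varepsilon k^{-1/p'}\frac{Q^{2M}}{U^{1/p'}}\le\varepsilon k^{-1/p'}.
$$

\textbf{Step 4}. Combine the two rules.

Let $F_i$ and $F_i'$ be the vectors (\ref{Fi}) for the standard rule and the second rule. When an atom is first in its bucket, the standard rule assigns to it $(2d)^{-1/p'}\one_{E_\phi}$. By Lemma \ref{forms}(2) we can thus write $F_i'=\widetilde F_i+R_i$, where $\widetilde F_i$ is $F_i$ with some segments set to zero. The $R_i$ have disjoint supports and satisfy $\|R_i\|_{p'}\le Q^{-1/p'}$. Consequently,
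$$
\Big\|\sum_ig_i^{I'}F_i'+\sum_ig_i^{I''}F_i\Big\|_{p'}\le(1+Q^{-1/p'})\|g^{I'\cup I''}\|_{p'}.
$$
Add the two inequalities (\ref{bandineq}) from Step 3, and use this estimate in place of (\ref{dualnorm}) in the proof of Lemma \ref{stack}. We obtain (\ref{A1}) with $J^{1/p}$ multiplied by $1+Q^{-1/p'}=1+o(1)$. Step 2 of the proof of Theorem \ref{upper} now gives $\TSAP(k,0,D,\beta)$ with probability tending to one. The number of rows is at most $CWk\log^2n\le k^{1+\rho-c}$.
\end{proof}

\section{Conclusions and Discussion}\label{s4}

For $1<p<2$ and normalized columns, the truncated $(l_p,l_q)-l_p$ sparse approximation property needs polynomially fewer measurements than the restricted isometry property in $l_p$. With random signs, $n\ge N^2$ and $J<D^{p/q}<J+1$, the required number is $\max\{N,m_J\}$ up to a factor $O(\log^2n)$ (Theorems \ref{upper} and \ref{lower}). In particular, it is nearly linear in $N$ once the truncation is so large that $k\le N^{1-p'^{-J}}$. Without truncation and for $n$ polynomial in $k$, the optimal number of rows costs a factor of order $\log\log k$ in $D^{p/q}$ (Theorem \ref{linear} and Remark \ref{loglog}).

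The picture for arbitrary matrices is incomplete. Theorem \ref{algebraic} shows that the best exponent is strictly below $1+\rho_J$ when $n$ is polynomial in $k$, but we have no lower bound beyond $k\log(n/k)$. We do not know whether a bounded $D$ can be achieved with $O(k\log n)$ rows. Our gain $c$ also tends to zero as $\log n/\log k$ grows. It remains open whether the staircase is optimal among all matrices when $n$ is quasi-polynomial in $k$.

\end{document}
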